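# Tight Conditional Time Bounds for Optimally Integrating Sparse Ads into E-Commerce Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An e-commerce platform that mixes ads with organic items wants the largest ad revenue that keeps its expected merchandise volume above a threshold. Li, Qi, Wang and Yu reduce this problem to a search for one multiplier, and extend the reduction to three rules that limit ads. We determine how fast any optimal mechanism can be computed under each rule. Let $n$ advertisers have independent regular priors with at most $m$ values each. With a budget on the number of ads, polynomial time suffices. With sparsity on rows the time is $m^{n/2}$, and with sparsity on columns it is $m^n$, up to a function of $n$ times a polynomial in the input size. The first exponent is optimal under the $k$-SUM conjecture. The second is optimal under the randomized Strong Exponential Time Hypothesis when the window length is part of the input, even for i.i.d. uniform values. In that setting, listing all bid profiles is essentially the best possible method.

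**Keywords:** E-Commerce Platforms · Ad Auctions · Sparsity · Fine-Grained Complexity

## 1 Introduction

A result page of an e-commerce platform holds both sponsored and organic items. Ads bring revenue, but they may displace items that sell better and so reduce the gross merchandise volume (GMV). Platforms also limit how densely ads may appear.

Li, Qi, Wang and Yu [15] model this as an *integrated ad system*. To maximize revenue subject to a threshold on expected GMV, they rank all items by a combination of virtual value and volume, and tune the combination by bisection. They then add a budget on the number of ads, a limit on the ads in each row, or a limit on the ads in each window of consecutive slots of a column. They treat the column rule as no harder than the row rule.

Each bisection step needs an expected GMV, which is a sum over all bid profiles. The experiments in [15] estimate it by sampling. Can the sum be computed quickly? If not, can a different optimal mechanism avoid it? Are the three rules equally difficult? We answer these questions with algorithms and matching conditional lower bounds.

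### 1.1 Our Contribution

To give the input a finite description, we use independent regular priors with finite support, where [15] uses densities. There are $n$ advertisers with at most $m$ values each. The input length is $|I|$, and $f$ denotes an arbitrary function. Running times include all preprocessing.

| Rule | Time for an optimal mechanism | Exponent optimal under |
|---|---|---|
| None, or number budget | $\lvert I\rvert^{O(1)}$ | – |
| Row | $f(n)\,m^{n/2}\,\lvert I\rvert^{O(1)}$ | $k$-SUM conjecture |
| Column, fixed window | $f(n)\,m^{n/2}\,\lvert I\rvert^{O(1)}$ | $k$-SUM conjecture |
| Column, window in the input | $m^{n}\,\lvert I\rvert^{O(1)}$ | randomized SETH |

- **Lower bounds**—They apply to every optimal Bayesian incentive compatible, individually rational mechanism, whether or not it is randomized or uses a multiplier (Theorems 4 and 5). The bound in the last row needs only a minimum gap between ads and i.i.d. uniform values.
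- **Algorithms**—Under the row rule, each ad has few candidate slots, and they depend only on its own bid and rank. This gives a square-root saving for rows of any length (Theorem 3).
- **Techniques**—A gap rule can make all ads move together. We show that the resulting page simulates a choice among any chain of linear functions of the virtual values (Lemma 7). An optimal mechanism can then be used to count the grid points of an arbitrary polytope.
- **Accuracy**—Under randomized SETH, additive error $\varepsilon$ for the column rule, with the window in the input, cannot be reached in time $\varepsilon^{-(1-\delta)}|I|^{O(1)}$ for any $\delta>0$.

The greedy mechanisms proposed in [15] for the two sparse rules are not always optimal, as the appendix shows. We therefore do not use them.

### 1.2 Related Work

**Ads and organic items.** Bachrach et al. [3] study trade-offs among objectives in ad auctions. Work following [15] lets an item appear as either an ad or an organic result [2], or learns the mechanism [17]. Colini-Baldeschi et al. [7] give a dynamic program and a hardness result for allocating typed ads under gap rules at one bid profile. In our setting each single profile is easy. The difficulty comes from the threshold, which links the profiles.

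**Complexity of optimal mechanisms.** The closest lower bound is due to Gopalan, Nisan and Roughgarden [10]. They show that the optimal revenue of a public project is #P-hard to compute, although the optimal mechanism is easy to run. Lemma 6 below builds such a project inside a result page. Reading a hard answer from the allocation at one bid profile is an idea from multi-item auctions [8, 16]. Those results establish #P-hardness, and we know of no earlier tight time exponent for an ad auction with a constraint in expectation. Sampling gives additive approximations for broad classes of auctions in time polynomial in $1/\varepsilon$ [6], which is consistent with our bounds.

**Tools.** We use meet-in-the-middle [11] with range searching [5], a combination applied to 0–1 programs in [12]. Lifting grid points to a paraboloid is a standard convexity device, in the spirit of Behrend [4].

**Organization.** Section 2 gives the model. Section 3 describes the optimal mechanisms and what their output reveals. Section 4 treats the three rules, and Section 5 lists open problems.

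## 2 Notations and Preliminaries

### 2.1 Integrated Ad System

There are $n$ ads, $n'$ organic items and $K$ slots with exposures $\beta_1>\dots>\beta_K>0$. Item $i$ has weight $w_i>0$ and volume $g_i\ge0$, and receives $w_i\beta_k$ clicks in slot $k$. Scaling the exposures scales revenue and GMV alike, so we do not insist on $\beta_1\le1$. All data are rational.

A *layout* fills the slots with distinct items and obeys the rule in force:

- **Number budget:** the page has at most $c$ ads.
- **Row:** the page is cut into rows of $l$ slots, the last possibly shorter, and each row has at most $c$ ads.
- **Column:** every $l$ consecutive slots contain at most $c$ ads.

For the last two rules, $1\le c<l\le K$. We assume that a layout exists.

Advertiser $i$ has a private value $v_i\ge 0$ per click, drawn independently from an explicitly listed prior. If the support is $v^1<\dots<v^r$, the virtual values are
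$$\phi_i(v^s)=v^s-(v^{s+1}-v^s)\frac{\Pr[v_i>v^s]}{\Pr[v_i=v^s]}\quad(s<r),\qquad \phi_i(v^r)=v^r.$$
We assume regularity, meaning that $\phi_i$ is non-decreasing. Organic items have $\phi_i=0$.

We will use two special cases. The uniform prior on $\{0,\dots,m-1\}$ has $\phi(v)=2v-(m-1)$. Any positive numbers $\varphi_1<\dots<\varphi_r$ are the virtual values of the uniform prior on the points $v^s=(\varphi_s+\dots+\varphi_r)/(r-s+1)$.

### 2.2 Mechanism Design

Let $x_i(L)$ be the exposure of item $i$ in layout $L$, or $0$ if it is not shown. The *virtual revenue* and the *GMV* of $L$ are
$$\Phi(L,v)=\sum_i w_i\phi_i(v_i)x_i(L),\qquad G(L)=\sum_i w_ig_ix_i(L).$$
Let $G_{\max}=\max_L G(L)$. The *loss* of $L$ is $G_{\max}-G(L)$.

A possibly randomized mechanism is *feasible* if it is Bayesian incentive compatible and interim individually rational.

**Lemma 1 (Myerson [18]; finite supports in [9]).** *A feasible mechanism has expected revenue at most the expected virtual revenue of its layout. Suppose a deterministic allocation rule makes each advertiser's exposure non-decreasing in her bid. Then threshold payments make it truthful and individually rational, and give equality. Each payment takes at most $m$ evaluations of the rule.*

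### 2.3 Core Problems

The *unconstrained problem* with multiplier $\lambda\ge0$ asks, at each profile $v$, for a layout maximizing $\Phi(L,v)+\lambda G(L)$. It corresponds to $\alpha=1/(1+\lambda)$ in [15].

The *constrained problem* has a threshold $V_0\le G_{\max}$. It asks for a feasible mechanism of maximum expected revenue, denoted $\mathrm{OPT}$, among those with expected GMV at least $V_0$.

**Definition 1.** An algorithm receives an instance $I$ of the constrained problem and a bid profile, and outputs a layout. It may toss coins of rational bias. It is *$\varepsilon$-optimal* if its output distribution is the allocation rule of a feasible mechanism with expected revenue at least $\mathrm{OPT}-\varepsilon$ and expected GMV at least $V_0-\varepsilon$. It is *optimal* if $\varepsilon=0$.

Our algorithms also compute payments. Our lower bounds use only the layout, and rest on two standard hypotheses about bounded-error randomized algorithms.

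- **Strong Exponential Time Hypothesis (SETH; randomized form of [13]).** For every $\delta>0$ there is a $w$ such that $w$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.
- **$k$-SUM conjecture (see [1]).** Fix $k\ge3$ and $\delta>0$. Given $k$ sets of $m$ integers with $O_k(\log m)$ bits, one cannot decide in time $O(m^{\lceil k/2\rceil-\delta})$ whether some choice of one integer per set sums to zero.

The exponent in $|I|^{O(1)}$ never depends on $n$.

## 3 The Optimal Mechanisms

### 3.1 The Unconstrained Problem

Give item $i$ the *score* $w_i(\phi_i(v_i)+\lambda g_i)$. Under a number budget, it is optimal to keep the best $c$ ads and rank them with the organic items by score [15, Theorem 3].

For the sparse rules, extend the page to $n+n'$ positions, with zero exposure and no restriction after position $K$. Let $o_1\ge\dots\ge o_{n'}$ be the organic scores, and place the organic items in this order. Suppose that ads with scores $a_1,\dots,a_n$ occupy positions $t_1<\dots<t_n$, so that $j\le t_j\le n'+j$. The rule becomes
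$$t_{j+c}\ge\pi(t_j),\qquad \pi(t)=\begin{cases}\min\{l\lceil t/l\rceil,K\}+1&\text{(row)},\\ \min\{t+l,K+1\}&\text{(column)}.\end{cases}\tag{1}$$

**Lemma 2.** *The objective equals $\sum_i\beta_{n+i}o_i+\sum_jS_j(t_j)$, where*
$$S_j(t)=\beta_ja_j+\sum_{k=j}^{t-1}(\beta_k-\beta_{k+1})(o_{k+1-j}-a_j).\tag{2}$$
*An optimal layout can be found from the scores in polynomial time.*

*Proof.* Start with $t_j=j$, and move ads $n,n-1,\dots,1$ to their positions one step at a time. When ad $j$ steps from $k$ to $k+1$, it passes organic item $k+1-j$. This gives (2).

By the rearrangement inequality, some optimal layout has both the organic items and the ads sorted by score. Fix these orders. The objective is then linear in the indicators $[t_j\ge t]$. Since $\pi$ is non-decreasing, every constraint either fixes an indicator or is an implication between two of them. This is a maximum-weight closure problem, which is solvable in polynomial time [19]. ∎

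Any deterministic maximizer that sees only the scores is monotone. Indeed, suppose that raising one bid changes that ad's score from $a$ to $a'\ge a$ and its exposure from $x$ to $x'$. Adding the two optimality inequalities gives $(a'-a)(x'-x)\ge0$, and $a'=a$ gives $x'=x$.

### 3.2 The Constrained Problem

Define the convex function
$$D(\lambda)=\mathbb E_v\max_L\big[\Phi(L,v)+\lambda(G(L)-V_0)\big].$$
Call $\lambda$ *critical* if two layouts of different GMV tie at some profile. At a non-critical $\lambda$, all maximizers at a profile have the same GMV. Write $V(\lambda)$ for its expectation. The next lemma is an exact form of the bisection in [15].

**Lemma 3.** *We have $\mathrm{OPT}=\min_{\lambda\ge0}D(\lambda)$. An optimal mechanism can be built with $|I|^{O(1)}$ evaluations of $V$ at non-critical points $\lambda>0$, each of $|I|^{O(1)}$ bits. It then runs in polynomial time per profile.*

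*Proof.* Lemma 1 gives $\mathrm{OPT}\le D(\lambda)$ for all $\lambda\ge0$.

Scale the exposures and $V_0$ so that every $\Phi(L,v)$ and $G(L)$ is an integer of absolute value at most $U$, where $\log U=|I|^{O(1)}$. Critical points are at most $2U$ and have denominators at most $U$. Hence they are at least $U^{-2}$ apart.

Take the least $b$ with $2^b>2U^2$, and consider the odd multiples of $2^{-b}$ in $(0,2U+1)$. None is critical. At the largest, $V=G_{\max}$. A maximizer at the smallest is also a maximizer at $0$. If that rule meets the threshold, it earns $D(0)$ and we are done.

Otherwise, bisection finds adjacent grid points $\lambda^-<\lambda^+$ with $V(\lambda^-)<V_0\le V(\lambda^+)$. Exactly one critical point $\lambda^*$ lies between them, and both maximizing rules remain maximizing at $\lambda^*$. Mix these two truthful mechanisms so that the expected GMV is $V_0$. By Lemma 1, the mixture earns $D(\lambda^*)$. ∎

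Evaluating $V$ by listing all profiles gives the baseline.

**Theorem 1.** *Under each rule, the constrained problem has an optimal algorithm with running time $m^n|I|^{O(1)}$.*

For lower bounds, we need information that every optimal algorithm must reveal. Call an instance *two-level with bound $W\ge1$* if:

- every layout has loss $0$, $1$, or at least $W$, and loss $1$ occurs;
- at each profile, the virtual revenues of any two layouts differ by less than $W$.

The *gain* from giving up one unit of GMV at profile $v$ is
$$\Gamma(v)=\max_{L\text{ of loss }1}\Phi(L,v)-\max_{L\text{ of loss }0}\Phi(L,v).$$
An optimal mechanism gives up GMV where the gain is largest. Its decision at one profile therefore shows how many other profiles are better.

**Lemma 4.** *Take a two-level instance with $V_0=G_{\max}-\rho$, and a profile $v^\circ$ with $a=\Gamma(v^\circ)\ge2$. Run an $\varepsilon$-optimal algorithm at $v^\circ$, where $\varepsilon\le\Pr[v^\circ]/(3W+6)$.*

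1. *If $\Pr[\Gamma>a-1]\le\rho$, the output has positive loss with probability at least $2/3$.*
2. *If $\Pr[\Gamma\ge a+1]\ge\rho$, the output has loss $0$ with probability at least $2/3$.*

*Proof.* For $\lambda\ge1$, layouts of loss at least $W$ are never maximizers. On this range,
$$D(\lambda)=\text{const}+\mathbb E(\Gamma-\lambda)^++\lambda\rho,$$
and the right derivative is $\rho-\Pr[\Gamma>\lambda]$. Note that $\Gamma<W$. By convexity, $D$ has a minimizer $\lambda^*\in[0,a-1]$ in case 1, and a minimizer $\lambda^*\in[a+1,W+1]$ in case 2.

The *regret* of a layout at $v$ is the amount by which its value of $\Phi+\lambda^*G$ falls below the maximum. By Lemmas 1 and 3, the algorithm's expected regret is at most
$$(1+\lambda^*)\varepsilon\le\Pr[v^\circ]/3.$$
Regret is non-negative, so its expectation at $v^\circ$ is at most $1/3$.

In case 1, a layout of loss $0$ has regret at least $a-\lambda^*\ge1$ at $v^\circ$. In case 2, a layout of loss $1$ has regret at least $\lambda^*-a\ge1$, and one of larger loss has regret at least $(\lambda^*-1)W\ge1$. Markov's inequality finishes the proof. ∎

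When this test is used many times, we repeat each use and take the majority answer.

## 4 The Three Restrictions on Ads

### 4.1 The Number Budget

**Theorem 2.** *With no restriction or with a number budget, the constrained problem has an optimal algorithm with polynomial running time.*

*Proof.* The unrestricted case is $c=n$. Break ties in score by item index. Fix an item and, if it is an ad, its value. The number $r$ of organic items ranked above it is then fixed. The number $B$ of ads ranked above it is a sum of independent Bernoulli variables, whose distribution is computed by convolution.

An organic item takes position $r+\min\{B,c\}+1$. An ad takes position $r+B+1$ if $B<c$, and is not shown otherwise. So all expected exposures, and hence $V(\lambda)$, are computable in polynomial time. Apply Lemma 3. ∎

### 4.2 The Sparsity on Row

The results of this subsection also cover columns with a fixed window length.

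**Lemma 5.** *Under either sparse rule, one can compute a list of positions for the ad of rank $j$, using only $j$, its own score and the public data, such that some optimal layout puts every ad in its list. The lists have length $O(n^2)$ for the row rule and $O(nl)$ for the column rule.*

*Proof.* Let $a_1\ge\dots\ge a_n$ and $t_j^*=j+|\{i:o_i>a_j\}|$. By (2), $S_j$ is non-decreasing up to $t_j^*$ and non-increasing afterwards. Also, $t_j^*-j$ is non-decreasing in $j$.

Choose an optimal $t$ that minimizes $\sum_j|t_j-t_j^*|$. Then no single ad can be moved toward its $t^*$, without passing it, while preserving the order and the rule. Suppose $t_j<t_j^*$. The opposite case is symmetric.

*Row rule.* Call each row a block, and let the positions after $K$ form one more block. Take the largest $i\ge j$ such that ads $j,\dots,i$ occupy consecutive positions of one block. Then $t_i<t_i^*$. Ad $i$ must be at the end of its block, since otherwise it could move one step. So $t_j$ is among the last $n$ positions of its block.

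If $n$ or more blocks lay strictly between those of $t_j$ and $t_j^*$, one of them would be a row without ads. The last ad before that row has index at least $j$, so it could move into the row. This is excluded.

The list therefore consists of $t_j^*$ and the first and last $n$ positions of each block within distance $n$ of the block of $t_j^*$.

*Column rule.* If $t_j^*-t_j>2nl$, there are $2l$ consecutive positions without ads between $t_j$ and $t_j^*$. The last ad before them could move to the $l$-th of them, where it is at distance at least $l$ from every other ad. So the positions within $2nl$ of $t_j^*$ suffice. ∎

**Theorem 3.** *The row rule, with $c$ and $l$ in the input, has an optimal algorithm with running time $f(n)m^{n/2}|I|^{O(1)}$. The same holds for the column rule with any fixed $l$.*

*Proof.* By Lemma 3, it suffices to evaluate $V(\lambda)$. Call a function of the profile *additive* if it has the form $\sum_iF_i(v_i)$.

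Remove positions outside $[j,n'+j]$ from the lists of Lemma 5, and pad the lists to a common length by repetition. A *plan* consists of an order of the advertisers and one list index for each rank. The number of plans is bounded by a function of $n$.

Under a fixed plan, each ad's position depends only on its own bid. Whether the plan gives a layout is thus decided by the signs of the additive functions $t_{j+1}-t_j$ and $t_{j+c}-\pi(t_j)$. Its objective is additive by (2), which holds for any order of the ads. Its GMV is additive by the same formula with $w_ig_i$ in place of the scores.

Include also the difference of the objectives of every two plans. We obtain $d$ additive functions, with $d$ bounded in terms of $n$, whose signs determine an optimal plan. It remains to sum probability times GMV over the profiles with each of the $3^d$ sign patterns.

Split the advertisers into two halves, each with at most $M=m^{\lceil n/2\rceil}$ partial profiles. Map each partial profile of the second half to its $d$ partial sums. Give this point two weights: its probability, and its probability times its part of the plan's GMV.

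For a fixed partial profile of the first half, the sign pattern selects an axis-parallel box. The two total weights in that box give its contribution to the sum. A range tree answers all these queries with $O_d(M(1+\log M)^d)$ operations [5]. Finally, $(1+\log M)^d$ is at most $m$ times a function of $n$, and $m\le|I|$. ∎

For the lower bound, we build a page on which showing one more ad forces many others to move up.

**Lemma 6.** *Fix $1\le c<l$ and either sparse rule. Given non-empty sets $X_1,\dots,X_k$ of positive integers, one can build in polynomial time a two-level instance with at most $k+3c$ advertisers. Its profiles are equally likely, correspond bijectively to the tuples $x\in X_1\times\dots\times X_k$, and have gain $\sum_jx_j$.*

*Proof.* Let $R=\lceil(k+1)/c\rceil+2$, $n=Rc$ and $K=Rl$. All weights are $1$. Put $\beta_t=b+K-t$, with $b\ge1$ chosen below. There are $K+1$ items:

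- ads $j=1,\dots,n$, of volume $n+1-j$;
- $K-n$ *high* organic items, of volume $H=Kn^2$;
- one *low* organic item, of volume $0$.

A layout omits exactly one item. If it omits a high item or an ad $j<n$, substituting that item for the low item or for ad $n$, respectively, raises the GMV by at least $1$.

Two classes of layouts remain. Within each, GMV differences are integers independent of $b$. By the choice of $H$, the best layout of a class first maximizes the sum of the positions of its $n$ non-high items.

Let $p_1<\dots<p_n$ be the last $c$ slots of each row, and let $q(s)$ count those among the last $s$ slots of the page. Under either rule, the last $s$ slots hold at most $q(s)$ ads.

*The low item is omitted.* Up to permuting high items, the unique best layout $L^1$ puts ad $j$ at $p_j$.

*Ad $n$ is omitted.* The last $s$ slots hold at most $\min\{s,q(s)+1,n\}$ non-high items. The set $\{p_2,\dots,p_n\}\cup\{K-c\}$ is the only one attaining this bound for every $s$. Under the row rule, the unique best way to fill it is in decreasing order of volume. Under the column rule, the window ending at $K-c$ forces the low item into slot $K-c$, and the ads fill $p_2,\dots,p_n$ in order. Call the resulting layout $L^0$. Under both rules it puts each ad $j\le k$ at $p_{j+1}$.

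We have $G(L^0)-G(L^1)=b_0-b$ for an integer $b_0\ge H-(K-1)n^2\ge2$.

Give advertiser $j\le k$ the uniform prior with virtual values $x/(p_{j+1}-p_j)$ for $x\in X_j$. Give the others the constant value $0$. Choose an integer $W\ge2$ exceeding all differences of virtual revenue for $b\le b_0$. Set $b=b_0-1/W$, and multiply all volumes by $W$.

Now $L^0$ has loss $0$, $L^1$ has loss $1$, and every other layout has loss at least $W$. The gain is $\sum_jx_j$. ∎

**Theorem 4.** *Fix $1\le c<l$ and either sparse rule. Under the $k$-SUM conjecture, no optimal algorithm runs in time $f(n)m^{(1/2-\delta)n}|I|^{O(1)}$ for any $\delta>0$. Without any hypothesis, a polynomial-time optimal algorithm would solve every #P problem in randomized polynomial time.*

*Proof.* Take $k$ sets of integers of absolute value at most $X$, and double every element. Let $B=2kX+4$. Add the marker $B$ to each of the first $k-1$ sets, and the two markers $-(k-1)B\pm1$ to the last set.

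A tuple without markers has an even sum. A tuple mixing markers with other elements has a sum of absolute value at least $3$. So exactly one tuple has sum $1$, exactly one has sum $-1$, and the zero-sum tuples are the original solutions.

Add $kB$ to every element to make it positive, and apply Lemma 6. Let $P$ be the number of tuples. Let $v^\circ$ be either of the two special profiles, and let $N(v^\circ)$ count the profiles of larger gain.

For an integer $t$ and $\rho=t/P$, case 1 of Lemma 4 holds when $N(v^\circ)<t$, and case 2 holds when $N(v^\circ)\ge t$. Binary search therefore finds $N(v^\circ)$. The two counts differ by one more than the number of solutions.

Suppose the claimed algorithm exists, with $\delta<1/2$ and polynomial factor $|I|^C$. For fixed $k$, the instances have length $O(m^2)$ and we make polylogarithmically many calls. This solves $k$-SUM in time
$$m^{(1/2-\delta)(k+3c)+2C+O(1)},$$
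where the $O(1)$ does not depend on $k$. For large $k$ the exponent is below $k/2-1$, a contradiction.

For the last claim, use the sets $\{0,a_j\}$ together with $\{-T\}$. The same reduction then counts the solutions of Subset Sum, which is #P-complete. ∎

### 4.3 The Sparsity on Column

With a long window, all ads can slide together through many positions. The exposures at those positions can be prescribed almost freely. Throughout this subsection, $c=1$, all weights are $1$, and values are i.i.d. uniform on $\{0,\dots,m-1\}$ with $m\ge2$.

**Lemma 7.** *Let $l\ge3$, and let $y_1>\dots>y_l$ be vectors in $\mathbb Z^q$, strictly decreasing in every coordinate. One can build in polynomial time a two-level column instance with window $l$ and $q+1$ advertisers such that*
$$\Big|\Gamma(v)-\min_{\tau\ne2}\langle y_2-y_\tau,\phi\rangle\Big|<\tfrac12,$$
*where $\phi$ is the vector of the first $q$ virtual values. The bound $W$, and the numerators and denominators of all exposures and volumes, are polynomial in $q$, $m$ and $\max|y_{\tau j}|$.*

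*Proof.* Translate the vectors so that $1\le y_{\tau j}\le Y$. Put
$$W=2m(q+1)^2(Y+1),\qquad A=4mq^2YW,\qquad s_\tau=\sum_{j=1}^q j\,y_{\tau j}.$$
The page has $q+1$ blocks of $l$ slots. The exposure at offset $\tau$ of block $j$ is
$$\beta_{j,\tau}=(q+1-j)(Y+1)+y_{\tau j}\quad(j\le q),\qquad \beta_{q+1,\tau}=1+\frac{Ws_\tau-[\tau=2]}{A}.$$
These exposures strictly decrease along the page. Two of them differ by at least $1$ unless both are in the last block. Those in the last block lie in $(1,1+1/(4m)]$. All are below $(q+1)(Y+1)$, so virtual revenues differ by less than $W$.

There are exactly as many items as slots:

- ads $j=1,\dots,q+1$, of volume $A+(q+1-j)W$;
- $q(l-1)$ high organic items, of volume $A+(q+1)W$;
- $l-1$ low organic items, of volume $0$.

Every layout has one ad in each block. The column rule says precisely that their offsets satisfy $\tau_1\le\dots\le\tau_{q+1}$. Each of the following moves preserves the rule and raises the GMV by at least $W$.

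1. If two ads are out of order, swap them.
2. If a low item is outside the last block, swap it with a high item in the last block.
3. If neither move applies and $\tau_j<\tau_{j+1}$, swap ad $j$ with the high item just after it.

So a layout has loss at least $W$ unless it is some $L_\tau$. Here $L_\tau$ puts each ad $j$ at offset $\tau$ of block $j$, and all low items in the last block. We have
$$G(L_\tau)=\text{const}-Ws_\tau+A\beta_{q+1,\tau}=\text{const}'-[\tau=2].$$
Thus $L_2$ has loss $1$ and every other $L_\tau$ has loss $0$.

Finally, $\Phi(L_\tau,v)$ is the sum of $\langle y_\tau,\phi\rangle$, a term independent of $\tau$, and an error from the last advertiser. The error has absolute value at most $(m-1)/(4m)<1/4$. ∎

*Remark.* The shortage of organic items in Lemmas 6 and 7 is not essential. Add a large constant to every volume, and then add any number of organic items of volume $0$. Layouts that show one of them have loss at least $W$, and the other losses do not change.

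Next we remove the requirement that the vectors form a chain. We add a steep drift that vanishes on one hyperplane, and treat the hyperplanes one at a time.

**Lemma 8.** *Let $e_1,\dots,e_p$ be affine functions on $\mathbb R^d$ whose coefficients and constant terms are integers of absolute value at most $E$. The set*
$$S=\{x\in\{0,\dots,m-1\}^d: e_i(x)\ge0\text{ for all }i\}$$
*can be counted, with bounded error, by $m\cdot\mathrm{poly}(d,\log m)$ calls to an $\varepsilon$-optimal algorithm. The instances have $d+3$ advertisers and window $p+d+4$. Their exposures and volumes have numerators and denominators at most $\mathrm{poly}(d,m,p,E)$, and $\varepsilon=m^{-d}/\mathrm{poly}(d,m,p,E)$ suffices.*

*Proof.* Put $\mu=m-1$. We count each slice $S_\sigma=\{x\in S:\sum_jx_j=\sigma\}$. Reflecting all coordinates by $x_j\mapsto\mu-x_j$ if necessary, we may assume $\sigma\le d\mu/2$. The slice $\sigma=0$ is checked directly. Otherwise, choose a grid point $x^\circ$ with coordinate sum $\sigma-1$, and let $B=2\max_i|e_i(x^\circ)|$.

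*Adding a test point.* Introduce a coordinate $z\in\{0,\dots,\mu\}$, and consider the functions
$$2-z,\qquad 2+2e_i(x)+Bz\quad(i\le p),\qquad 2+2m(1-z)-2(x_j-x_j^\circ)\quad(j\le d).\tag{3}$$
At grid points of the hyperplane $\sum_jx_j+z=\sigma$, their minimum is:

- $2$, if $z=0$ and $x\in S_\sigma$;
- $1$, at $(x^\circ,1)$;
- at most $0$, everywhere else.

For $z=1$, this holds because $x\ne x^\circ$ implies $x_j>x_j^\circ$ for some $j$.

Let $h_1=h_3=m+2$ and $h_2=0$. Let $h_4,\dots,h_l$ be the functions (3), each increased by $m$.

*Passing to virtual values.* The coordinates $x$ and $z$ will be the values $v_1,\dots,v_{d+1}$. One more advertiser, with value $v_0$, supplies the constants. For $h=b+\sum_{i\ge1}a_iv_i$, define the integer linear form
$$\hat h(\phi)=2b\phi_0+\mu\sum_{i\ge1}a_i(\phi_i+\phi_0).$$
When $v_0=\mu$, we have $\hat h=2\mu h$.

Let $\omega$ be the form obtained from $\sum_jx_j+z-\sigma$. Its coefficients are $\mu$ and $(d+1)\mu-2\sigma$, so they are all positive. Choose an integer $\Delta\ge4\mu$ that exceeds twice the absolute value of every coefficient of every $\hat h_\tau$. The coefficient vectors of
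$$y_\tau=-\hat h_\tau-(\tau-2)\Delta\omega$$
strictly decrease in every coordinate. Lemma 7, with $q=d+2$, gives an instance whose gain differs by less than $1/2$ from
$$\tilde\Gamma=\min_{\tau\ne2}\big[\hat h_\tau(\phi)+(\tau-2)\Delta\,\omega(\phi)\big].$$

*Reading the count.* The terms $\tau=1,3$ give
$$\tilde\Gamma\le2(m+2)\phi_0-\Delta|\omega(\phi)|.$$
This is at most $2\mu m$ if $\omega(\phi)\ne0$. It is also at most $2\mu m$ if $v_0<\mu$, since then $\phi_0\le m-3$. All other profiles have $v_0=\mu$ and lie on the hyperplane. Consequently,
$$\tilde\Gamma\ \begin{cases}=2\mu(m+2)&\text{if }v_0=\mu,\ z=0,\ x\in S_\sigma,\\ =2\mu(m+1)&\text{if }v_0=\mu,\ z=1,\ x=x^\circ,\\ \le2\mu m&\text{otherwise.}\end{cases}$$
These levels are at least $2$ apart.

Let $v^\circ$ be a profile of the second kind, and set $\rho=t\,m^{-(d+2)}$ for an integer $t$. Case 1 of Lemma 4 holds if $|S_\sigma|<t$, and case 2 holds if $|S_\sigma|\ge t$. Binary search finds $|S_\sigma|$. The bound on $\varepsilon$ follows from $\Pr[v^\circ]=m^{-(d+3)}$ and the bound on $W$. ∎

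For $m=2$, a clause is already a linear inequality. To rule out an arbitrary factor $f(n)$, however, we need few advertisers with many values. Here it matters that Lemma 8 counts points, because deciding whether a polytope of fixed dimension contains a grid point is easy [14].

**Theorem 5.** *Assume randomized SETH, and let $0<\delta<1$. Consider the column rule with $c=1$, the window length in the input, unit weights, and values i.i.d. uniform on $\{0,\dots,m-1\}$.*

1. *No optimal algorithm runs in time $f(n)m^{(1-\delta)n}|I|^{O(1)}$.*
2. *For $m=2$, no optimal algorithm runs in time $2^{(1-\delta)n}|I|^{O(1)}$.*
3. *For $m=2$, with exposures and volumes in $[0,1]$, no algorithm that takes $\varepsilon$ as input is $\varepsilon$-optimal in time $\varepsilon^{-(1-\delta)}|I|^{O(1)}$.*

*Proof.* Fix $w$, and take a $w$-CNF formula on $N$ variables.

*Parts 2 and 3.* Write each clause as the inequality "the number of true literals is at least one". Lemma 8 counts the satisfying assignments with $\mathrm{poly}(N)$ calls. These calls have $n=N+3$, input length $\mathrm{poly}(N)$ and $\varepsilon=2^{-N}/\mathrm{poly}(N)$. Scaling exposures and volumes into $[0,1]$ changes the required $\varepsilon$ by a polynomial factor. Either algorithm would thus solve $w$-SAT in time $2^{(1-\delta)N}\mathrm{poly}(N)$ for every $w$.

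*Part 1.* Suppose such an algorithm exists. Let $|I|^C$ bound both its polynomial factor and the time needed to build an instance. Choose $r$ with
$$(1-\delta)(r+3)\le(1-\delta/2)r.$$
Let $\gamma$ be a large constant, and put $m=2^{\lceil N/(\gamma r)\rceil}$. We may assume $m>r$.

Split the variables evenly into $\gamma$ groups. Encode the assignment of group $i$ by the bits of a vector $s_i\in\{0,\dots,m-1\}^r$, adding unused variables if needed. Give each group three more coordinates, read as the base-$m$ digits of an integer $u_i\in[0,m^3)$. The dimension is $d=\gamma(r+3)$.

For $a\in\{0,\dots,m-1\}^r$, define the affine function
$$Q_{i,a}=u_i-2\langle a,s_i\rangle+\|a\|^2=(u_i-\|s_i\|^2)+\|s_i-a\|^2.$$
For $J\subseteq\{1,\dots,\gamma\}$, let $S_J$ be the set of grid points that satisfy two families of inequalities:

- $Q_{i,a}\ge[i\in J]$ for all $i$ and $a$;
- $\sum_{i\in T}Q_{i,a_i}\ge1$ for each clause, where $T$ is the set of groups the clause touches and $(a_i)_{i\in T}$ ranges over the assignments that falsify it.

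The first family says exactly that $u_i\ge\|s_i\|^2+[i\in J]$ for all $i$. By inclusion–exclusion, $\sum_J(-1)^{|J|}|S_J|$ counts the points of $S_\emptyset$ with $u_i=\|s_i\|^2$ for every $i$. Each assignment has exactly one lift satisfying these equalities, since $\|s_i\|^2<m^3$. At such a lift, the second family says that no clause is falsified. So the alternating sum is the number of satisfying assignments.

Each system has $m^{rw}\mathrm{poly}(N)$ inequalities, with coefficients $O(m^2)$. Lemma 8 computes all the $|S_J|$ with $m\cdot\mathrm{poly}(N)$ calls. Each call has the constant number $n=\gamma(r+3)+3$ of advertisers and input length at most $m^{rw}\mathrm{poly}(N)$. The total time is $m^\theta\mathrm{poly}(N)$, where
$$\theta\le(1-\delta/2)\gamma r+Crw+4\le(1-\delta/3)\gamma r$$
for large $\gamma$. Since $m^{\gamma r}=O(2^N)$, this solves $w$-SAT in time $2^{(1-\delta/3)N}\mathrm{poly}(N)$ for every $w$, contradicting SETH. ∎

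## 5 Conclusion

For independent regular priors with finite support, one multiplier describes an optimal mechanism under all three rules. The cost of computing such a mechanism differs sharply between them. Up to factors $f(n)|I|^{O(1)}$, and under the stated hypotheses, its best exponent in $m^n$ is $0$ for a number budget, $1/2$ for rows, and $1$ for columns with the window length in the input.

Several questions remain open.

- The factor $f(n)$ in Theorem 3 is large. What is the best running time for rows when each advertiser has two values?
- Sampling estimates an expected GMV at cost of order $\varepsilon^{-2}$, while Theorem 5 excludes only exponents below $1$. What is the right exponent?
- Lemma 7 uses irregular exposures. Is the column rule easier when exposures decay geometrically?

## References

1. Abboud, A., Lewi, K.: Exact weight subgraphs and the $k$-sum conjecture. ICALP (2013)
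2. An, N., Li, W., Qi, Q., Zhang, L.: Merging mechanisms for ads and organic items in e-commerce platforms. AAAI (2025); arXiv:2511.22925
3. Bachrach, Y., Ceppi, S., Kash, I.A., Key, P., Kurokawa, D.: Optimising trade-offs among stakeholders in ad auctions. EC (2014)
4. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. PNAS 32 (1946)
5. Bentley, J.L.: Multidimensional divide-and-conquer. Communications of the ACM 23 (1980)
6. Cai, Y., Daskalakis, C., Weinberg, S.M.: Optimal multi-dimensional mechanism design: reducing revenue to welfare maximization. FOCS (2012)
7. Colini-Baldeschi, R., Mestre, J., Schrijvers, O., Wilkens, C.A.: The ad types problem. arXiv:1907.04400 (2019)
8. Daskalakis, C., Deckelbaum, A., Tzamos, C.: The complexity of optimal mechanism design. SODA (2014)
9. Elkind, E.: Designing and learning optimal finite support auctions. SODA (2007)
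10. Gopalan, P., Nisan, N., Roughgarden, T.: Public projects, Boolean functions, and the borders of Border's theorem. EC (2015); arXiv:1504.07687
11. Horowitz, E., Sahni, S.: Computing partitions with applications to the knapsack problem. Journal of the ACM 21 (1974)
12. Impagliazzo, R., Lovett, S., Paturi, R., Schneider, S.: 0-1 integer linear programming with a linear number of constraints. Preprint (2014)
13. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. Journal of Computer and System Sciences 62 (2001)
14. Lenstra, H.W.: Integer programming with a fixed number of variables. Mathematics of Operations Research 8 (1983)
15. Li, W., Qi, Q., Wang, C., Yu, C.: Optimally integrating ad auction into e-commerce platforms. arXiv:2007.09359
16. Liu, B., Liu, Z., Wang, Z.: Optimal multi-item auctions with i.i.d. values. arXiv:2610.11051 (2026)
17. Ma, Y., Li, W., Wang, Y., Guo, Z., Dou, Y., Qi, Q., Yu, C.: On designing the optimal integrated ad auction in e-commerce platforms. AAAI (2025)
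18. Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6 (1981)
19. Picard, J.-C.: Maximal closure of a graph and applications to combinatorial problems. Management Science 22 (1976)

## Appendix: A Necessary Example

Theorems 4 and 5 in the arXiv version of [15] state that filling the page greedily from the top solves the unconstrained problem under the row and column rules. One instance refutes both statements.

Let $c=1$, $l=2$ and $\beta=(1,0.9,0.8,0.7)$. Take unit weights and $\alpha=0$, so that the objective is GMV. There are two organic items $O$ of volume $3$, two ads $A$ of volume $2$, and two organic items $Z$ of volume $0$.

Both greedy mechanisms return $(O,O,A,Z)$, with GMV $7.3$. The layout $(O,A,O,A)$ obeys both rules and has GMV $8.6$. With bounded virtual values, the same failure occurs for every sufficiently small $\alpha>0$. The better layout places an ad ahead of a stronger organic item to leave room for a later ad. Both of our lower bounds use this effect.
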